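# How Much Can Public Fact-Finding Cost the Receiver in a Simple Communication Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At most the fraction $1-1/D$ of her best equilibrium payoff, provided her utility is nonnegative and does not depend on the message. With $n$ states, $k$ actions and $t$ messages, each finite and at least two,

1. $D=\min\{n-1,k-1,t\}$ for cheap talk;
2. $D$ is the same for costly messages, except that $D=k$ when $n\ge k+2$ and $t\ge k+1$;
3. $D=\min\{2,n-1,k-1\}$ for cheap talk with transparent motives.

If the receiver can commit to an optimal garbling of the message after the fact-finding, $D$ becomes $\min\{n,k-1,t\}$ in the first two cases and $\min\{2,k-1\}$ in the third. Examples show that none of these constants can be lowered, even for binary experiments that move beliefs arbitrarily little.

*JEL Classifications:* C72; D82; D83

## 1 Introduction

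> *For want of a nail the shoe was lost; for want of a shoe the horse was lost.*
>
> Benjamin Franklin, *The Way to Wealth*

This paper measures the damage that free information can do. A receiver must take an action after hearing from a sender who knows the state. Before he moves, a public experiment reveals something about that state. The experiment informs the receiver, but it also changes what the sender will reveal in equilibrium.

Whitmeyer (2020) [10] studies this problem in finite *simple* games, those in which the receiver's utility does not depend on the message. He selects her best equilibrium throughout. He proves that fact-finding never hurts her when there are two states. It also never hurts her when there are two actions together with at most three states, at most two messages, or cheap talk. Outside these cases he gives counterexamples.

Those results leave the size of the harm open. The three-state counterexample in [10] costs the receiver about one percent of her payoff, so one might hope that the positive theorem holds approximately in all games, or at least for weak experiments.

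We determine exactly how far it extends. Normalize the receiver's utility to be nonnegative. In a simple game with $n$ states, $k$ actions and $t$ messages, each at least two, fact-finding divides her payoff by at most

$$
D=\begin{cases}k&\text{if } n\ge k+2\text{ and } t\ge k+1,\\ \min\{n-1,k-1,t\}&\text{otherwise.}\end{cases}
$$

In cheap talk the second line always applies. Setting $D=1$ returns precisely the conditions of [10]. For every larger value of $D$ we construct games in which an almost uninformative binary experiment takes the receiver from nearly her full-information payoff to nearly $1/D$ of it.

Two further results qualify this picture.

* **Transparent motives cap the loss at one half.** Suppose talk is cheap and the sender's preferences do not depend on the state. The receiver then keeps at least half of her payoff, however large the game. With at least $\min\{n,k\}$ messages she even obtains half of her full-information payoff at every prior.
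* **Garbling the message does not remove the danger.** Suppose the receiver can commit to observing only a noisy signal of the message, as in Whitmeyer (2019) [9]. The sharp factor is then $\min\{n,k-1,t\}$. In particular the two-state theorem fails: with two states and three actions she can lose almost half of her payoff.

Where do these numbers come from? If the receiver uses only $r$ actions, one of them earns at least $1/r$ of her payoff, and she can take it without listening to the sender. This gives the easy bound $\min\{n,k,t\}$. The work lies in removing one state and one action from the count. Roughly, as the prior moves, a valuable equilibrium cannot disappear until one of its posteriors or one of its actions has become redundant.

The action cannot be removed when there are two spare states and a spare costly message. Two rare types can then control the response to a message that nobody else sends. News about those two types can make that message attractive to everyone.

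Section 2 sets out the model. Section 3 proves the guarantees (Theorem 3.1), and Section 4 constructs the matching examples (Theorem 4.1). Section 5 concludes. The longer proofs are in Appendix A.

### 1.1 Related Work

Information cannot hurt a lone decision maker (Blackwell 1953 [2]), but public information can hurt the receiver of cheap talk (Chen 2012 [4]). Jain and Roy (2026) [7] design public information about the conflict of interest in the uniform-quadratic model. Arieli, Gradwohl and Smorodinsky (2023) [1] ask when the sender's best cheap-talk payoff survives a little private information on the receiver's side. The preprint [12] studies the worst-case loss from an information upgrade in a different problem, delegated pricing. We know of no earlier sharp bounds on the receiver's loss in general finite communication games beyond the cases in which that loss is zero.

Our treatment of transparent motives borrows from three papers. Chakraborty and Harbaugh (2010) [3] show that a sender with state-independent preferences can reveal much about a multidimensional state by trading one dimension against another. Lipnowski and Ravid (2020) [8] characterize his equilibrium payoffs through the payoff levels he can *secure*. We adapt their idea to beliefs on the edges of a simplex. Whitmeyer (2023) [11] observes that such a sender is willing to garble his own information in equilibrium, which we also use. Corrao and Dai (2023) [6] study mediation under transparent motives.

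The closest papers are [10] and its companion [9]. In Table 1 below, the entries equal to one in the first column are Theorem 3.1 of [10]. Those in the second column are the two-action result of [9]. Two of our arguments start from ideas in [10]: reusing equilibrium posteriors at a new prior (its Lemma 3.2), and comparing a fixed strategy profile with pooling once the receiver stops obeying it (its Lemma 3.4). Our proofs do not rely on the results of either paper.

## 2 The Model

The sets of states $\Theta$, actions $A$ and messages $M$ are finite. The sender's utility is $u_S(m,a,\theta)$. The game is **simple** if the receiver's utility has the form $u_R(a,\theta)$. A simple game is **cheap talk** if $u_S$ does not depend on $m$. It has **transparent motives** if $u_S$ depends on $a$ alone. Except in Lemma 4.7, all games are simple.

We assume $u_R\ge0$. This is a normalization, since adding a function of the state to $u_R$ changes no equilibrium. Our bounds are strongest when the worst action in each state is given utility zero.

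**Stage 1 (Fact-Finding).** The common prior is $\mu_0$. A public experiment with finitely many realizations produces a random posterior $\mu$, whose distribution $P$ has mean $\mu_0$.

**Stage 2 (Communication).** With $\mu$ as the common prior, the sender learns $\theta$ and sends $m$ with probability $\sigma_\theta(m)$. The receiver then takes $a$ with probability $\rho(a\mid m)$.

An *equilibrium* is a perfect Bayesian equilibrium. Each type best responds to $\rho$, and $\rho(\cdot\mid m)$ is optimal at the receiver's belief after $m$. That belief follows Bayes' rule on path and may be any element of $\Delta(\Theta)$ off path. Let $V(\mu)$ be the receiver's highest equilibrium payoff. We call this setting **full transparency**.

Under **optimal transparency** [9], the receiver commits between the two stages to a garbling $\pi:M\to\Delta(A)$ and sees only the action that it recommends. Write $p(a\mid\theta)=\sum_m\sigma_\theta(m)\pi(a\mid m)$. The pair $(\sigma,\pi)$ is a *garbled equilibrium* at $\mu$ if each type best responds to $\pi$ and the recommendations are obeyed:

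$$
\sum_\theta\mu(\theta)\,p(a\mid\theta)\,[u_R(a,\theta)-u_R(b,\theta)]\ge0\qquad\text{for all }a,b\in A.\tag{O}
$$

Let $W(\mu)$ be her highest payoff in a garbled equilibrium. Taking $\pi=\rho$ shows that $W\ge V$.

It is convenient not to normalize beliefs. For $x\in\mathbb R_+^\Theta$ put

$$
u(a,x)=\sum_\theta x(\theta)u_R(a,\theta),\qquad v(x)=\max_a u(a,x),
$$

and call $a$ *optimal at $x$* if it attains the maximum. The function $v$ is convex, positively homogeneous and nondecreasing.

A sender strategy cuts $\mu$ into **pieces** $x_m(\theta)=\mu(\theta)\sigma_\theta(m)$, which sum to $\mu$. In an equilibrium the receiver earns $\sum_m v(x_m)$. Hence

$$
0\le v\le V\le W.
$$

## 3 Limits on the Loss

Fix integers $n,k,t\ge2$. Table 1 assigns a number $D$ to each class of games and each setting.

| Class | Full transparency ($U=V$) | Optimal transparency ($U=W$) |
|---|---|---|
| Simple | $k$ if $n\ge k+2$ and $t\ge k+1$; otherwise $\min\{n-1,k-1,t\}$ | $\min\{n,k-1,t\}$ |
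| Cheap talk | $\min\{n-1,k-1,t\}$ | $\min\{n,k-1,t\}$ |
| Transparent motives | $\min\{2,n-1,k-1\}$ | $\min\{2,k-1\}$ |

*Table 1: The factor $D$.*

**Theorem 3.1.** *Take a game in one of the classes of Table 1, with $u_R\ge0$ and with at most $n$ states, $k$ actions and $t$ messages. For the corresponding $U$ and $D$, every prior and every public experiment satisfy*

$$
\mathbb E_P[U(\mu)]\ \ge\ \frac{U(\mu_0)}{D}.
$$

Subtracting $\min_a u_R(a,\theta)$ in each state gives an additive version.

**Corollary 3.2.** *If, in addition, the receiver's best and worst utilities differ by at most one in every state, then $U(\mu_0)-\mathbb E_P[U(\mu)]\le1-1/D$.*

Every entry of the table is nondecreasing in $n$, $k$ and $t$. For the first entry, this is seen by writing it as $\max\{\min\{n-1,k-1,t\},\min\{n-2,k,t-1\}\}$. Moreover, a game with only one state, action or message has $V=W=v$, which is convex. So for the rest of this section and in the appendix we let $n,k,t\ge2$ be the actual sizes of $\Theta$, $A$ and $M$.

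We begin by counting actions.

**Lemma 3.3.** *Let $\mu$ be a belief, and let all vectors below be nonnegative.*

1. *If $\mu=\sum_jx_j$ and the actions $b_j$ take at most $r$ distinct values, then $\sum_ju(b_j,x_j)\le r\,v(\mu)$.*
2. *If $\mu=\sum_jx_j$ and $\sum_jv(x_j)>(k-1)v(\mu)$, then every action is the unique optimum at some $x_j$.*
3. *If $\mu=\sum_{a\in A}y_a$ and $\sum_au(a,y_a)>(k-1)v(\mu)$, then every action $a$ is optimal at $y_a$.*

*Proof.* For part 1, the terms with $b_j=a$ add up to at most $u(a,\mu)\le v(\mu)$. If part 2 failed for some action, we could choose optimal actions at all the $x_j$ while avoiding it, contrary to part 1. If part 3 failed for $a$, replacing $a$ by a better action at $y_a$ would raise the sum and use only $k-1$ actions, again contrary to part 1. ∎

Fix $\mu_0$ and $U\in\{V,W\}$. Call $r\ge1$ a **guarantee** for $U$ if $U(\mu_0)\le r\,\mathbb E_P[U]$ for every experiment.

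**Lemma 3.4.** *Each of the following conditions makes $r\ge1$ a guarantee for $U$.*

*(a) $U(\mu_0)\le r\,v(\mu_0)$.*

*(b) There is a linear function $\ell$ with $\ell(\mu_0)\ge U(\mu_0)$ such that, for beliefs $\mu$ supported within the support of $\mu_0$,*

$$
\ell(\mu)>r\,v(\mu)\quad\Longrightarrow\quad U(\mu)\ge\ell(\mu).
$$

*Proof.* For (a), convexity gives $v(\mu_0)\le\mathbb E_P[v]\le\mathbb E_P[U]$. Under (b), every posterior satisfies $\ell\le rv$ or $\ell\le U$, and so satisfies $\ell\le rU$. Take expectations. ∎

By Lemma 3.3(1) and condition (a), both $k$ and $t$ are guarantees for $V$. The next two lemmas do better.

**Lemma 3.5.** *In every simple game, $n-1$ is a guarantee for $V$.*

The proof is in Appendix A.2. An equilibrium can be reused at any prior in the convex hull of its posteriors. On the boundary of that hull at most $n-1$ posteriors are needed, so there the equilibrium is worth at most $(n-1)v$. Convexity of $v$ extends this comparison beyond the boundary.

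**Lemma 3.6.** *If the game is cheap talk, or $t\le k$, or $n\le k+1$, then $k-1$ is a guarantee for $V$.*

The proof is in Appendix A.3. Its aim is to find $k$ messages, one for each action, among which every type has a best reply. Lemma 3.3(3) then shows that the receiver obeys these messages at every prior where they are worth more than $(k-1)v$.

Under transparent motives we construct new equilibria. Any given partition of the prior into at most $t$ pieces can be communicated up to a confusion between two pieces at a time.

**Lemma 3.7.** *Suppose the game has transparent motives. Let $\mu=x_1+\dots+x_s$, where the $x_i$ are nonnegative and nonzero and $s\le t$. There is an equilibrium at $\mu$ in which every piece is a nonnegative combination of at most two of the $x_i$. Moreover,*

$$
V(\mu)\ge\tfrac12\sum_{i=1}^s v(x_i).
$$

The proof is in Appendix A.4. When $t\ge\min\{n,k\}$, we may cut $\mu$ by state or by optimal action. The lemma then gives the receiver half of her full-information payoff.

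**Lemma 3.8.** *In every simple game, $n$, $t$ and $k-1$ are guarantees for $W$. Under transparent motives, $2$ is a guarantee for both $V$ and $W$.*

*Proof.* Let $(\sigma,\pi)$ attain $W(\mu_0)$. The receiver would do at least as well by observing the state, which cuts $\mu_0$ into $n$ pieces. The same is true of observing the message, which cuts it into $t$ pieces. Lemma 3.3(1) gives $W(\mu_0)\le\min\{n,t\}\,v(\mu_0)$, so condition (a) holds for $n$ and for $t$.

For $k-1$, hold $(\sigma,\pi)$ fixed. Given $\mu$, put $y_a(\theta)=\mu(\theta)p(a\mid\theta)$ and $\ell(\mu)=\sum_au(a,y_a)$. Then $\ell$ is linear and $\ell(\mu_0)=W(\mu_0)$. The sender's incentives do not involve the prior. If $\ell(\mu)>(k-1)v(\mu)$, Lemma 3.3(3) gives (O) at $\mu$, so $W(\mu)\ge\ell(\mu)$. This is condition (b).

Now assume transparent motives, and let $\sigma$ be the sender's strategy in a profile attaining $U(\mu_0)$. Let $g(\mu)=\sum_mv(x_m)$, where the $x_m$ are the pieces into which $\sigma$ cuts $\mu$. The function $g$ is convex, and $g\le2V$ by Lemma 3.7. Therefore

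$$
U(\mu_0)\le g(\mu_0)\le\mathbb E_P[g]\le2\,\mathbb E_P[V]\le2\,\mathbb E_P[U].\qquad∎
$$

Every entry of Table 1 is one of the guarantees established for its case. This proves Theorem 3.1.

## 4 Games That Approach the Limits

No entry of Table 1 can be improved, and restricting attention to weak experiments does not help.

**Theorem 4.1.** *Fix $n,k,t\ge2$, an entry $D>1$ of Table 1, and $\delta\in(0,1)$. There is a game in the corresponding class, with at most $n$ states, $k$ actions and $t$ messages and with $0\le u_R\le1$, together with a full-support prior and a binary experiment, such that*

1. *both posteriors are within total variation distance $\delta$ of the prior;*
2. *$U(\mu_0)\ge1-\delta$;*
3. *$\mathbb E_P[U(\mu)]\le 1/D+\delta$.*

Thus both Theorem 3.1 and Corollary 3.2 are sharp.

Each example is a family of games indexed by a small $\varepsilon>0$, with $0\le u_R\le1$. We say that $U$ **collapses to $c$** in such a family if there are a full-support prior $\mu_0$ and a belief $\mu_1$, both depending on $\varepsilon$, for which

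$$
U(\mu_0)\to1,\qquad U(\mu_1)\to c,\qquad\max_\theta\frac{\mu_1(\theta)}{\mu_0(\theta)}\to1\qquad\text{as }\varepsilon\to0.
$$

**Lemma 4.2.** *If $U$ collapses to $c$, then for every $\delta\in(0,1)$ some game in the family admits a binary experiment satisfying conclusions 1–3 of Theorem 4.1, with $c$ in place of $1/D$.*

*Proof.* Put $\eta=\delta/2$. Choose $\varepsilon$ so that $U(\mu_0)\ge1-\delta$, $U(\mu_1)\le c+\eta$, and $\mu_1\le(1+\eta^2)\mu_0$ in every coordinate. Since $(1-\eta)(1+\eta^2)<1$, the vector

$$
\mu_2=\frac{\mu_0-(1-\eta)\mu_1}{\eta}
$$

is a belief. Let the experiment produce $\mu_1$ with probability $1-\eta$ and $\mu_2$ with probability $\eta$. Their distances from $\mu_0$ are at most $\eta^2$ and $\eta$, respectively. The receiver's expected payoff is at most $U(\mu_1)+\eta\le c+\delta$. ∎

We specify beliefs by weights, to be divided by their sum. In each example the condition on $\mu_1/\mu_0$ is immediate from the weights.

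In cheap talk one type can copy another, so every garbled equilibrium satisfies

$$
\sum_a[p(a\mid\theta)-p(a\mid\theta')]\,u_S(a,\theta)\ge0\qquad\text{for all }\theta,\theta'.\tag{IC}
$$

Call an action $a$ *unused* if $p(a\mid\theta)=0$ for every $\theta$.

In the first example, news about a rare state deprives one type of his favorite action. He turns to the next type's favorite, which the receiver then stops taking, and the failure travels down the line.

**Lemma 4.3.** *For every integer $D\ge2$ there are cheap talk games with $D+1$ states, $D+1$ actions and $D$ messages in which both $V$ and $W$ collapse to $1/D$.*

*Proof.* The states are $\theta_0,\dots,\theta_D$, the actions are $a_0,\dots,a_D$, and the messages are $m_1,\dots,m_D$. Let $\varepsilon<1/D$. The receiver's nonzero utilities are

$$
u_R(a_0,\theta_1)=1,\qquad u_R(a_1,\theta_0)=1,\qquad u_R(a_1,\theta_1)=1-\varepsilon,\qquad u_R(a_i,\theta_i)=1\ \ (i\ge2).
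$$

Type $\theta_0$ gets $1$ from each of $a_1$ and $a_2$. For $i\ge1$, type $\theta_i$ gets $2$ from $a_i$ and, if $i<D$, gets $1$ from $a_{i+1}$. All other sender utilities are zero.

Both beliefs give $\theta_i$ weight $1-(i-1)\varepsilon$ for $i\ge1$. The weight of $\theta_0$ is $\varepsilon(1+\varepsilon)$ under $\mu_0$ and $\varepsilon(1-\varepsilon)$ under $\mu_1$.

*At $\mu_0$.* Let $\theta_0$ send $m_1$, let $\theta_i$ send $m_i$ for $i\ge1$, and let the receiver answer $m_i$ with $a_i$. Every type obtains a favorite action. After $m_1$, action $a_1$ earns $\varepsilon(1+\varepsilon)+1-\varepsilon>1$ in units of weight, while $a_0$ earns $1$ and the other actions earn nothing. The other messages reveal the state. This is an equilibrium, so $W(\mu_0)\ge V(\mu_0)\ge1-\varepsilon$.

*At $\mu_1$.* Take any garbled equilibrium. In every state some action pays the receiver $1$. So, by (O), an action that is never recommended in the states where it pays is unused.

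The utilities of $\theta_1$ and $\theta_0$ differ by the indicator of $a_1$. Adding the two constraints (IC) between these types gives

$$
p(a_1\mid\theta_1)\ge p(a_1\mid\theta_0).
$$

Constraint (O) for $a_1$ against $a_0$ gives

$$
(1-\varepsilon)\,p(a_1\mid\theta_0)\ge p(a_1\mid\theta_1).
$$

Both probabilities are therefore zero, and $a_1$ is unused.

Suppose $a_i$ is unused, where $1\le i<D$. Type $\theta_i$ now cares only about the probability of $a_{i+1}$, so (IC) gives $p(a_{i+1}\mid\theta_i)\ge p(a_{i+1}\mid\theta_{i+1})$. Apply (O) to $a_{i+1}$ against the action that pays $1$ in state $\theta_i$:

$$
\mu_1(\theta_{i+1})\,p(a_{i+1}\mid\theta_{i+1})\ge\mu_1(\theta_i)\,p(a_{i+1}\mid\theta_i)\ge\mu_1(\theta_i)\,p(a_{i+1}\mid\theta_{i+1}).
$$

Since $\mu_1(\theta_i)>\mu_1(\theta_{i+1})$, we get $p(a_{i+1}\mid\theta_{i+1})=0$. So $a_{i+1}$ is unused.

By induction only $a_0$ is used, and $V(\mu_1)=W(\mu_1)=\mu_1(\theta_1)\to1/D$. ∎

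The second example accounts for the exceptional entry in the table.

**Lemma 4.4.** *For every $k\ge2$ there are simple games with $k+2$ states, $k$ actions and $k+1$ messages in which $V$ collapses to $1/k$.*

*Proof.* The states are $\theta_1,\dots,\theta_k,\varphi_1,\varphi_2$, the actions are $a_1,\dots,a_k$, and the messages are $m_0,\dots,m_k$. The receiver gets $1$ if the index of her action equals the index of the state, and $0$ otherwise.

Types $\varphi_1$ and $\varphi_2$ get $1$ from $m_0$ and $0$ from any other message, so they always send $m_0$. Type $\theta_i$ gets

$$
u_S(m,a,\theta_i)=\begin{cases}0&\text{if }m=m_i,\\ \mathbf 1\{a=a_1\}-c_i&\text{if }m=m_0,\\ -1&\text{otherwise,}\end{cases}
$$

where $c_1=1/3$ and $c_i=2/3$ for $i\ge2$.

Both beliefs give weight $1+\varepsilon$ to $\theta_1$ and weight $1$ to every other $\theta_i$. The weights of $(\varphi_1,\varphi_2)$ are $(\varepsilon,\varepsilon+\varepsilon^2)$ under $\mu_0$ and $(\varepsilon+\varepsilon^2,\varepsilon)$ under $\mu_1$.

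*At $\mu_0$.* Let each $\theta_i$ send $m_i$. Let the receiver answer $m_i$ with $a_i$ for $i\ge1$, and $m_0$ with $a_2$. This is an equilibrium, and she errs only in state $\varphi_1$. So $V(\mu_0)\to1$.

*At $\mu_1$.* Take any equilibrium and put $q=\rho(a_1\mid m_0)$. If $q<2/3$, no $\theta_i$ with $i\ge2$ sends $m_0$. Since $\varphi_1$ outweighs $\varphi_2$, action $a_1$ is then uniquely optimal after $m_0$, a contradiction.

So $q\ge2/3$, and $\theta_1$ sends $m_0$ for sure. After $m_0$, action $a_1$ earns $1+2\varepsilon+\varepsilon^2$ in units of weight, and any other action earns at most $1+\varepsilon$. Hence $q=1$, and every type strictly prefers $m_0$. It follows that $V(\mu_1)=\mu_1(\theta_1)+\mu_1(\varphi_1)\to1/k$. ∎

**Lemma 4.5.** *There are games with transparent motives, three states, three actions and two messages in which $V$ collapses to $1/2$.*

*Proof.* Use the receiver and the prior $\mu_0$ of Lemma 4.3 with $D=2$. Give the sender utility $0$ from $a_0$ and $1$ from each of $a_1$ and $a_2$. The profile described there remains an equilibrium at $\mu_0$.

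Let $\mu_1$ give $(\theta_0,\theta_1,\theta_2)$ the weights $(0,1,1-\varepsilon)$. In any equilibrium at $\mu_1$, some piece contains more of $\theta_1$ than of $\theta_2$. After that message the receiver takes $a_0$, and the sender gets $0$. All on-path messages give him the same payoff, so she always takes $a_0$. Thus $V(\mu_1)=1/(2-\varepsilon)\to1/2$. ∎

Under optimal transparency, one state fewer suffices. The garbling can deter exaggeration by occasionally recommending an action that the sender strongly dislikes. Whether the receiver will obey that recommendation depends delicately on the prior.

**Lemma 4.6.** *For every integer $D\ge2$ there are cheap talk games with $D$ states, $D+1$ actions and $D$ messages in which $W$ collapses to $1/D$. For $D=2$ they can be chosen to have transparent motives.*

*Proof.* The states are $\theta_1,\dots,\theta_D$, the actions are $a_0,\dots,a_D$, and the messages are $m_1,\dots,m_D$. For $1\le i,j\le D$ let

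$$
u_R(a_j,\theta_i)=\mathbf 1\{i=j\},\qquad u_R(a_0,\theta_i)=1/D,
$$

$$
u_S(a_j,\theta_i)=-(i+1-j)_+^2,\qquad u_S(a_0,\theta_i)=-B,
$$

where $x_+=\max\{x,0\}$ and $B=2/\varepsilon^2$. The weight of $\theta_i$ is $1/(1+i\varepsilon)$ under $\mu_0$ and $1+i\varepsilon$ under $\mu_1$.

*At $\mu_0$.* After $m_j$, recommend $a_0$ with probability $q_j=\varepsilon(1+j\varepsilon)$ and $a_j$ otherwise. Suppose each $\theta_i$ sends $m_i$. A recommendation $a_j$ with $j\ge1$ reveals the state. The recommendation $a_0$ induces the uniform belief, at which $a_0$ is optimal. So (O) holds.

Type $\theta_i$'s payoff from $m_j$ is

$$
-(1-q_j)(i+1-j)_+^2-2j-2/\varepsilon.
$$

Drop the constant $2/\varepsilon$ and let $\varepsilon\to0$. The limit is $-2i-1-(i-j)^2$ for $j\le i$, and it is $-2j\le-2i-2$ for $j>i$. It is uniquely maximized at $j=i$. So for small $\varepsilon$ we have a garbled equilibrium, and $W(\mu_0)\ge1-q_D\to1$.

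*At $\mu_1$.* Take any garbled equilibrium, an index $1\le i<D$, and $b\in\{a_0,a_i\}$. We claim that

$$
\mu_1(\theta_i)\,p(b\mid\theta_i)\ge\mu_1(\theta_j)\,p(b\mid\theta_j)\qquad\text{for all }j.
$$

For $b=a_i$ this is (O). For $b=a_0$, (O) says that the average of these $D$ products is at least as large as each of them, so they are all equal. Since $\mu_1(\theta_i)<\mu_1(\theta_{i+1})$, either $b$ is unused or

$$
p(b\mid\theta_i)>p(b\mid\theta_{i+1}).
$$

Suppose $a_1,\dots,a_{i-1}$ are unused, which is vacuous for $i=1$. By copying type $\theta$, type $\theta_i$ then gets $-p(a_i\mid\theta)-Bp(a_0\mid\theta)$. Unless both $a_0$ and $a_i$ are unused, he strictly prefers to copy $\theta_{i+1}$. By induction only $a_D$ is used, and $W(\mu_1)=\mu_1(\theta_D)\to1/D$.

Finally, let $D=2$. Give both types the utilities $(-B,-1,0)$ from $(a_0,a_1,a_2)$, now with $B=(1-q_1)/\varepsilon^2$. Because $B(q_2-q_1)=1-q_1$, both types are indifferent between the two messages under the garbling above. The garbled equilibrium at $\mu_0$ therefore survives. The argument at $\mu_1$ used only the preferences of $\theta_1$ and the fact that $B>0$, so it also survives. ∎

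*Proof of Theorem 4.1.* Apply Lemma 4.2 to the appropriate family. Under full transparency, use Lemma 4.3 for the entries $\min\{n-1,k-1,t\}$, Lemma 4.4 for the exceptional entry $k$, and Lemma 4.5 for transparent motives. Under optimal transparency, use Lemma 4.6. ∎

In each of these families $v(\mu_0)\to1/D$. Before fact-finding, communication delivers almost the entire value of perfect information. Afterwards, the experiment and the sender together deliver almost none of it. So whenever $D>1$, no positive share of the *gain* $U(\mu_0)-v(\mu_0)$ can be guaranteed.

It remains to consider games that are not simple. Lemma 4.4 of [10] modifies the Beer–Quiche game of Cho and Kreps (1987) [5] to show that information can hurt. Changing the receiver's payoffs in that example shows that no finite factor exists.

**Lemma 4.7.** *There are non-simple games with two states, two actions and two messages in which $V$ collapses to $0$.*

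*Proof.* The sender is strong or weak and orders beer or quiche. He gets $1$ from his preferred breakfast (beer if strong, quiche if weak), plus $2$ if he is not fought. The receiver gets $1-\varepsilon$ if he orders quiche. She gets a further $\varepsilon$ if she fights the weak type or spares the strong one.

Let $\mu_0$ be uniform. Pooling on quiche, with a fight only after beer, is an equilibrium. So $V(\mu_0)\ge1-\varepsilon$.

Let $\mu_1$ give the strong type probability $1/2-\varepsilon$, and take any equilibrium. If the strong type ever ordered quiche, the weak type would strictly prefer it. Quiche would then be fought for sure, and the strong type would deviate. So the strong type orders beer.

If the mass of weak types ordering beer were below $1/2-\varepsilon$, beer would be spared and quiche fought, and the weak type would deviate from quiche. Hence quiche has probability at most $2\varepsilon$, and $V(\mu_1)\le3\varepsilon$. ∎

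## 5 Conclusion

The conditions in [10] under which fact-finding is harmless are the cases in which the factor $D$ equals one. In every other case of Table 1, an almost uninformative experiment can remove nearly everything that the receiver gains from communication. She always retains $1/D$ of her payoff, and under transparent motives this is at least one half.

Our guarantees use two features of the model: the experiment is public, and the receiver's best equilibrium is played after each realization. We do not know the sharp factors when she learns privately, or when equilibria must survive a refinement of off-path beliefs.

## A Proofs

### A.1 Three Preliminary Claims

**Claim A.1.** *Let $\rho$ be the receiver's strategy in an equilibrium at some prior. Suppose that a belief $\mu$ equals $\sum_my_m$, where $y_m\ge0$ and, for every $m$,*

1. *$y_m(\theta)>0$ only if $m$ is a best reply of $\theta$ to $\rho$;*
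2. *every action in the support of $\rho(\cdot\mid m)$ is optimal at $y_m$.*

*Then there is an equilibrium at $\mu$ with pieces $y_m$, and so $V(\mu)\ge\sum_mv(y_m)$.*

*Proof.* Put $\sigma_\theta(m)=y_m(\theta)/\mu(\theta)$ when $\mu(\theta)>0$, and give the remaining types any best reply. Keep $\rho$. Use Bayes' rule after messages with $y_m\ne0$, and keep the original equilibrium's beliefs after the others. ∎

In particular, the claim applies when the $y_m$ are nonnegative multiples of the original pieces.

**Claim A.2.** *Some equilibrium attaining $V(\mu_0)$ has linearly independent nonzero pieces.*

*Proof.* Among such equilibria, choose one with the fewest nonzero pieces $x_1,\dots,x_s$. Suppose $\sum_jc_jx_j=0$ with $c\ne0$. Since the pieces are nonnegative and nonzero, $c$ has entries of both signs.

The numbers $\tau$ for which every $1+\tau c_j$ is nonnegative form a compact interval with $0$ in its interior. For each such $\tau$, Claim A.1 gives an equilibrium at $\mu_0$ with pieces $(1+\tau c_j)x_j$. Its payoff is affine in $\tau$ and maximal at $\tau=0$, hence constant. At an endpoint of the interval a piece vanishes, contradicting minimality. ∎

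Suppose that the nonzero pieces $x_1,\dots,x_n$ of an equilibrium attaining $V(\mu_0)$ form a basis of $\mathbb R^\Theta$. Their sum $\mu_0$ then has full support. Define linear functions $\lambda_j$ and $\ell$ on $\mathbb R^\Theta$ by

$$
x=\sum_j\lambda_j(x)\,x_j,\qquad\ell(x)=\sum_j\lambda_j(x)\,v(x_j).\tag{A1}
$$

Then $\lambda_j(\mu_0)=1$ for all $j$, and $\ell(\mu_0)=V(\mu_0)$.

**Claim A.3.** *In this situation, let $r\ge1$. Either $r$ is a guarantee for $V$, or there is a full-support belief $\nu$ that is a nonnegative combination of at most $n-1$ of the $x_j$ and satisfies $\ell(\nu)>r\,v(\nu)$.*

*Proof.* Suppose $r$ is not a guarantee. By Lemma 3.4(a), $\ell(\mu_0)>rv(\mu_0)$. By Lemma 3.4(b), some belief $\mu$ has $\ell(\mu)>rv(\mu)$ and $V(\mu)<\ell(\mu)$. Claim A.1 then implies that $\lambda_j(\mu)<0$ for some $j$.

The function $\ell-rv$ is concave and is positive at $\mu_0$ and at $\mu$. It is therefore positive on the segment joining them. Moving from $\mu_0$ toward $\mu$, let $\nu$ be the first point at which some $\lambda_j$ vanishes. All the $\lambda_j(\nu)$ are nonnegative, so $\nu\ne\mu$. Thus $\nu$ is a mixture that gives positive weight to $\mu_0$, and it has full support. ∎

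### A.2 Lemma 3.5 Proof

Take an equilibrium as in Claim A.2. If it has at most $n-1$ nonzero pieces, Lemma 3.3(1) gives $V(\mu_0)\le(n-1)v(\mu_0)$, and Lemma 3.4(a) applies.

Otherwise the pieces form a basis, and we apply Claim A.3 with $r=n-1$. If a belief $\nu$ is a nonnegative combination of at most $n-1$ pieces, Lemma 3.3(1) gives

$$
\ell(\nu)=\sum_jv(\lambda_j(\nu)x_j)\le(n-1)v(\nu).
$$

The second alternative of the claim is therefore impossible, and $n-1$ is a guarantee. ∎

### A.3 Lemma 3.6 Proof

Suppose, for a contradiction, that $k-1$ is not a guarantee. Take an equilibrium $(\sigma,\rho)$ as in Claim A.2, and write $A=\{a_1,\dots,a_k\}$. By Lemma 3.4(a), $V(\mu_0)>(k-1)v(\mu_0)$. By Lemma 3.3(2), each action is the unique optimum after some on-path message.

We will find messages $m_1,\dots,m_k$, and an index $i(\theta)$ for each $\theta$ in the support of $\mu_0$, with three properties:

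* **(P1)** $\rho(a_i\mid m_i)=1$ for every $i$.
* **(P2)** Message $m_{i(\theta)}$ is a best reply of $\theta$ to $\rho$.
* **(P3)** The linear function $L(\mu)=\sum_{\theta\in\operatorname{supp}\mu_0}\mu(\theta)\,u_R(a_{i(\theta)},\theta)$ satisfies $L(\mu_0)\ge V(\mu_0)$.

These properties yield the contradiction. Take a belief $\mu$ supported within the support of $\mu_0$, and let $y_i$ be its restriction to the states with $i(\theta)=i$. Then $L(\mu)=\sum_iu(a_i,y_i)$. If $L(\mu)>(k-1)v(\mu)$, Lemma 3.3(3) shows that each $a_i$ is optimal at $y_i$. Claim A.1, with piece $y_i$ for $m_i$ and zero for the other messages, then gives $V(\mu)\ge L(\mu)$. By Lemma 3.4(b), $k-1$ is a guarantee.

**Case 1: The game is cheap talk, or exactly $k$ messages are on path.** Let $m_i$ be an on-path message after which $a_i$ is uniquely optimal, so that (P1) holds. Among the actions that $\theta$ induces with positive probability, let $a_{i(\theta)}$ be one that is best for the receiver in state $\theta$. This gives (P3).

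If exactly $k$ messages are on path, $\theta$ sends $m_{i(\theta)}$ with positive probability, which gives (P2). If the game is cheap talk, $\theta$ can obtain any action for sure at no cost. Every action that he induces with positive probability must then be one of his favorites, which again gives (P2).

**Case 2: The game is not cheap talk, and more than $k$ messages are on path.** Now $t>k$, so the hypothesis of the lemma gives $n\le k+1$. By linear independence, $n=k+1$ and the nonzero pieces form a basis. Define $\lambda_j$ and $\ell$ by (A1).

Claim A.3 supplies a full-support belief $\nu$ that is a nonnegative combination of at most $k$ pieces and satisfies

$$
\sum_jv(\lambda_j(\nu)x_j)=\ell(\nu)>(k-1)v(\nu).
$$

By Lemma 3.3(2), the combination involves exactly $k$ pieces, and each action is uniquely optimal at one of them. Relabel so that these pieces are $x_1,\dots,x_k$, with $a_i$ uniquely optimal at $x_i$. Let $m_i$ be the message of $x_i$. Then (P1) holds.

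Because $\nu$ has full support, every $\theta$ has an index $i(\theta)\le k$ with $x_{i(\theta)}(\theta)>0$. Type $\theta$ sends $m_{i(\theta)}$ with positive probability in the original equilibrium, so (P2) holds.

For (P3), fix $\theta$, put $i=i(\theta)$, and let $e_\theta$ be the unit vector of $\theta$. Perturb the $k+1$ pieces to

$$
x_i^\tau=(1-\tau\lambda_i(e_\theta))\,x_i+\tau e_\theta,\qquad x_j^\tau=(1-\tau\lambda_j(e_\theta))\,x_j\quad(j\ne i).
$$

By (A1) these vectors still sum to $\mu_0$. For small $\tau$ of either sign they are nonnegative and have the same supports as before, since $x_i(\theta)>0$. Action $a_i$ remains uniquely optimal at $x_i^\tau$, and the other pieces are only rescaled. Claim A.1 therefore gives

$$
V(\mu_0)\ \ge\ \sum_jv(x_j^\tau)\ =\ V(\mu_0)+\tau\,[u_R(a_i,\theta)-\ell(e_\theta)].
$$

As $\tau$ may have either sign, $u_R(a_{i(\theta)},\theta)=\ell(e_\theta)$. This holds for every $\theta$, so $L=\ell$ and $L(\mu_0)=V(\mu_0)$. ∎

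### A.4 Lemma 3.7 Proof

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^s$, and let $\bar z=(1/s,\dots,1/s)$ be its center. Let $E$ be the set of points of $\Delta$ with at most two nonzero coordinates, that is, the union of its vertices and edges.

For $z\in\Delta$ put $x(z)=\sum_iz_ix_i$, so that $\mu=s\,x(\bar z)$. Let $w^-(z)$ and $w^+(z)$ be the smallest and largest values of $u_S$ among the actions optimal at $x(z)$. Every action that is optimal at a point sufficiently close to $z$ is optimal at $z$. Hence, for every number $w$, the disjoint sets $\{w^->w\}$ and $\{w^+<w\}$ are open in $\Delta$.

Let $w$ be the largest element of the finite set $u_S(A)$ such that

$$
\bar z\in\operatorname{conv}\{z\in E:w^+(z)\ge w\}.\tag{A2}
$$

The smallest element of $u_S(A)$ satisfies (A2), so $w$ exists. Define the compact set

$$
Z=\{z\in E:w^-(z)\le w\le w^+(z)\}.
$$

**Claim A.4.** *$\bar z\in\operatorname{conv}Z$.*

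*Proof.* Suppose not. Then there is an affine function $h$ with $h(\bar z)<0$ and $h\ge0$ on $Z$. (If $Z$ is empty, take $h=-1$.) Put $N=\{z\in E:h(z)<0\}$.

The set $N$ is connected. Each of its points can be moved along its edge, without increasing $h$, to a vertex in $N$. Any two vertices in $N$ are joined by an edge that lies in $N$.

Since $N$ does not meet $Z$, it lies entirely in one of the open sets $\{w^->w\}$ and $\{w^+<w\}$. By (A2) and $h(\bar z)<0$, some point of $N$ has $w^+\ge w$. So $w^->w$ throughout $N$.

Now consider the polytope $\{z\in\Delta:h(z)\le h(\bar z)\}$, which contains $\bar z$. A point with three or more positive coordinates can be moved in two opposite directions within $\Delta$ while $h$ stays constant. The extreme points of the polytope therefore lie in $E$, and hence in $N$. So $\bar z$ is a convex combination of points of $E$ at which $w^+>w$. Thus (A2) holds for the next larger element of $u_S(A)$, contradicting the choice of $w$. ∎

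By Carathéodory's theorem, $\bar z=\sum_j\alpha_jz^j$ for at most $s$ points $z^j\in Z$ and positive weights $\alpha_j$. The vectors $y_j=s\alpha_j\,x(z^j)$ sum to $\mu$. Since $s\le t$, the sender can generate these pieces with distinct messages.

After message $j$, let the receiver mix among the actions optimal at $y_j$ so that the sender's expected utility is exactly $w$. This is possible because $z^j\in Z$. After an unsent message, let her adopt the belief and response that follow some fixed on-path message. Every message then gives every type the payoff $w$, so this is an equilibrium. Each of its pieces combines at most two of the $x_i$.

Finally, $v$ is nondecreasing and positively homogeneous, so every $z\in E$ satisfies

$$
v(x(z))\ge\max_i z_i\,v(x_i)\ge\tfrac12\sum_iz_i\,v(x_i).
$$

Summing over the pieces gives

$$
V(\mu)\ge\sum_jv(y_j)\ge\frac s2\sum_i\Big(\sum_j\alpha_jz_i^j\Big)v(x_i)=\frac12\sum_iv(x_i).\qquad∎
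$$
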